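# Sum-of-Norms Clustering: A Sharp Two-Thirds Law of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far a single centroid of sum-of-norms (SON) clustering can move when the data are perturbed. Let $\lambda$ be the length scale of the penalty. If every sample moves by at most $\varepsilon$, then every centroid moves by at most $\varepsilon+(\lambda\varepsilon^2/2)^{1/3}$, whatever the data, the sample size $n$ and the dimension. Both the exponent and the constant are optimal, already in the plane. For fixed $n$, the Lipschitz constant is exactly $(1+\sqrt n)/2$. We also show that the worst-case influence of one arbitrary outlier on another sample's centroid is asymptotically $2^{-1/3}\lambda n^{-2/3}$, that the worst-case error of random subsampling has order $\lambda n^{-1/3}$, and we find the optimal exponent for every pair of row norms.

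## 1 Introduction

A clustering is useful only if it survives small changes in how it was obtained. Local search methods such as Lloyd's algorithm may change their answer when restarted, and this is a standard argument for convex formulations, whose solution is unique. Uniqueness, however, concerns one fixed data set. It does not say what happens to a particular sample when the measurements are noisy, when another sample is corrupted, or when only part of the data is used.

### 1.1 A Stability Question for SON

For a data matrix $\mathbf A\in\mathbb R^{n\times p}$ with rows $\mathbf a_i$, SON [7, 8, 11] computes

$$\hat{\mathbf X}=\arg\min_{\mathbf X\in\mathbb R^{n\times p}}\|\mathbf A-\mathbf X\|_F^2+\alpha\sum_{i<j}\|\mathbf x_i-\mathbf x_j\|.\tag{1}$$

The $i$th row of $\hat{\mathbf X}$ is the *centroid* of sample $i$, and samples with a common centroid form a cluster.

Zhu, Xu, Leng and Yan [16] motivate SON by its stability. They solve (1) in closed form when the samples lie in two cubes and $n\alpha/2$ lies between a weighted size of the cubes and their distance. Their formula is a Lipschitz function of the two cluster means. Within that regime, moving every sample by $\varepsilon$ therefore moves every centroid by $O(\varepsilon)$. We ask what remains true for arbitrary data:

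*If no sample moves by more than $\varepsilon$, how far can one centroid move?*

Our main contribution is that the answer has order $\varepsilon^{2/3}$, uniformly in $n$ and $p$. The extremal example sits at the edge of the regime of [16]. It consists of two clusters at distance about $n\alpha/2$ and one additional point.

**Related Work:** the recovery theorem of [16] was extended to many clusters by Panahi et al. [10] and to weights by Sun et al. [12]. Chiquet et al. [4] proved that the solution path is agglomerative. As a proximal map [9], SON is nonexpansive in the Frobenius norm; see Chi et al. [3]. For one centroid this gives $\sqrt n\,\varepsilon$, which deteriorates as $n$ grows.

The closest work is that of Dunlap and Mourrat [6]. They prove Wasserstein stability of fusion thresholds. For data in a ball of radius $M$, they also bound the mean squared change of the solution by a constant times $M$ times the 1-Wasserstein distance. Tan and Witten [14] bound an averaged prediction error, and [13] studies the breakdown point of a variant with the Huber loss. On the line, contraction in the maximum norm is classical [1]. For $p\ge2$, we know of no earlier bound on individual centroids that tends to zero with $\varepsilon$ uniformly in $n$.

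**Notation:** matrices are bold capitals, and their rows are the corresponding bold lower case letters. Sets are in blackboard bold and operators in Fraktur. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb U$ for its closed unit ball, and $\mathbf v^\circ=\mathbf v/\|\mathbf v\|$. The subdifferential of the norm is $\partial(\mathbf v)=\{\mathbf v^\circ\}$ for $\mathbf v\neq\mathbf 0$, and $\partial(\mathbf 0)=\mathbb U$.

## 2 Main Result

### 2.1 Preliminaries

**Definition 1.** *The **scale** of Problem (1) is $\lambda=n\alpha/2>0$. The **solution operator** $\mathfrak S$ maps $\mathbf A$ to the solution $\hat{\mathbf X}$ at scale $\lambda$.*

The scale is the length that [16] compares with the distance between the cubes. It is the natural quantity to hold fixed as $n$ varies.

**Definition 2.** *For a matrix or column vector $\mathbf E$ with $n$ rows, the **row norms** are*
$$\|\mathbf E\|_{(q)}=\Big(\frac1n\sum_i\|\mathbf e_i\|^q\Big)^{1/q}\quad(1\le q<\infty),\qquad\|\mathbf E\|_{(\infty)}=\max_i\|\mathbf e_i\|.$$

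**Definition 3.** *The **modulus of stability** of SON on $\mathbb R^{n\times p}$ is*
$$\omega_n(\varepsilon)=\sup\big\{\|\mathfrak S(\mathbf A')-\mathfrak S(\mathbf A)\|_{(\infty)}\ :\ \|\mathbf A'-\mathbf A\|_{(\infty)}\le\varepsilon\big\}.$$

When comparing $\mathbf A$ with $\mathbf A'$, we write $\mathbf E=\mathbf A'-\mathbf A$ and $\mathbf D=\mathfrak S(\mathbf A')-\mathfrak S(\mathbf A)$.

### 2.2 Theoretical Guarantees

**Theorem 1.** *If $p=1$, then $\omega_n(\varepsilon)=\varepsilon$. If $p\ge2$ and $n\ge3$, the following hold.*

1. *For every $\varepsilon>0$,*
$$\omega_n(\varepsilon)\le\min\Big\{\varepsilon+\Big(\frac{\lambda\varepsilon^2}{2}\Big)^{1/3},\ \frac{1+\sqrt n}{2}\,\varepsilon\Big\},\tag{2}$$
*and $\omega_n(\varepsilon)$ is at least a positive absolute constant times the right hand side.*
2. *If $\varepsilon/\lambda\to0$ and $n^{3/2}\varepsilon/\lambda\to\infty$, then $\omega_n(\varepsilon)\sim(\lambda\varepsilon^2/2)^{1/3}$.*
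3. *For fixed $n$ and $\lambda$, we have $\lim_{\varepsilon\to0}\omega_n(\varepsilon)/\varepsilon=(1+\sqrt n)/2$.*

Thus every centroid is stable, with no assumption of separation, balance or boundedness. Yet small noise can be amplified by an unbounded factor.

Exact equality of centroids can be destroyed by arbitrarily small noise, but the theorem does control membership after thresholding. Let $b$ be the bound in (2), and suppose that distinct rows of $\mathfrak S(\mathbf A)$ are more than $4b$ apart. Then grouping the rows of $\mathfrak S(\mathbf A')$ that are within $2b$ of each other returns the original clusters.

The same law governs gross errors.

**Theorem 2. (Outliers)** *Suppose that $k<n$ rows are changed arbitrarily, and that $\|\mathbf e_i\|\le\varepsilon$ on the set $\mathbb G$ of remaining rows. With $\delta=\varepsilon+\lambda k/n$,*
$$\max_{i\in\mathbb G}\|\mathbf d_i\|\le6\delta+(\lambda\delta^2/2)^{1/3}.$$
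*For $p\ge2$, $\varepsilon=0$, $k\ge1$ and $k/n\to0$, the supremum of the left hand side is asymptotic to $2^{-1/3}\lambda(k/n)^{2/3}$.*

Between uniform noise and gross errors lie perturbations that are small on average. A sample that moves far may carry its centroid along, so we measure the **excess displacement** $z_i=\max\{\|\mathbf d_i\|-\|\mathbf e_i\|,0\}$.

**Theorem 3. (All row norms)** *Let $1\le q,r\le\infty$ and $\varepsilon=\|\mathbf E\|_{(q)}$. Then*
$$\|\mathbf z\|_{(r)}\le7\lambda\Big(\frac\varepsilon\lambda\Big)^{\kappa},\qquad\kappa=\frac{1+1/\max\{r,2\}}{1+1/\min\{q,2\}}.$$
*For every $(q,r)$ and every $p\ge2$, this bound is attained up to a constant factor by a sequence of examples with $\varepsilon/\lambda\to0$.*

Taking $r=q$ gives the optimal Hölder exponent of $\mathfrak S$ in each row norm, uniformly in $n$. It is $3/4$ for $q=1$ and $2/3$ for $q=\infty$, and it equals $1$ only for $q=2$. For $q=1$, the mean square estimate of [6] gives the exponent $1/2$ and requires bounded data.

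**Theorem 4. (Subsampling)** *Let $\mathbf A$ have any number $N$ of rows, and let $\mathbf X=\mathfrak S(\mathbf A)$. Draw indices $i_1,\dots,i_n$ independently and uniformly, and let $\mathbf Y$ be the SON solution, at the same scale, for $\mathbf a_{i_1},\dots,\mathbf a_{i_n}$. Then*
$$\mathrm E\max_{k}\|\mathbf y_k-\mathbf x_{i_k}\|\le10\lambda n^{-1/3}.$$
*For every large $n$, there is a planar $\mathbf A$ for which the maximum is at least $\lambda n^{-1/3}/8$ with probability bounded below by a positive absolute constant.*

Finally, the upper bound (2) extends to the penalty $\alpha\sum_{i<j}\gamma_{ij}\|\mathbf x_i-\mathbf x_j\|$, even if the weights depend on the data.

**Proposition 1. (Weights)** *Let $\mathbf A$ and $\mathbf A'$ be clustered with symmetric weights $\gamma_{ij}\in[0,1]$ and $\gamma'_{ij}\in[0,1]$ respectively. If $\|\mathbf e_i\|+\frac\lambda n\sum_j|\gamma_{ij}-\gamma'_{ij}|\le\varepsilon$ for all $i$, then no centroid moves by more than the right hand side of (2).*

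## 3 Kernelization

Kernel SON [16] applies (1) to feature vectors $\phi(\mathbf a_i)$ in a Hilbert space with kernel $\mathfrak K$. By [16, Theorem 2], its centroids lie in the span of these vectors. Two instances can therefore be compared in one finite-dimensional space. Our upper bounds do not involve the dimension, so they all apply, with
$$\|\mathbf e_i\|^2=\mathfrak K(\mathbf a_i,\mathbf a_i)-2\mathfrak K(\mathbf a_i,\mathbf a_i')+\mathfrak K(\mathbf a_i',\mathbf a_i').$$
In particular, the outlier and subsampling bounds hold for every positive semi-definite kernel, bounded or not.

Theorem 1 also covers low-rank approximation by orthogonal projection of the features, as in the Nyström method. There $\varepsilon^2$ is the largest diagonal entry of the residual kernel matrix.

## 4 Proof

### 4.1 Preliminaries

By the subgradient optimality condition, $\mathbf X=\mathfrak S(\mathbf A)$ if and only if there are vectors $\mathbf u_{ij}$ with

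$$\mathbf a_i=\mathbf x_i+\frac\lambda n\sum_j\mathbf u_{ij},\qquad\mathbf u_{ij}=-\mathbf u_{ji}\in\partial(\mathbf x_i-\mathbf x_j).\tag{3}$$

Multiplying $\mathbf A$, $\mathbf X$ and $\lambda$ by the same positive number preserves (3), so we take $\lambda=1$ in all examples. Examples extend to larger $p$ by adding zero columns. For samples that come in groups of identical rows, with group $g$ holding a fraction $f_g$, condition (3) at $\lambda=1$ becomes

$$\mathbf a_g=\mathbf x_g+\sum_{g'\ne g}f_{g'}\mathbf u_{gg'},\qquad \mathbf u_{gg'}=-\mathbf u_{g'g}\in\partial(\mathbf x_g-\mathbf x_{g'}).\tag{4}$$

For sufficiency, take $\mathbf u_{ij}=\mathbf 0$ within groups. For necessity, identical rows have identical centroids by uniqueness, and we average (3) over each group.

As in the lifting of [16], we work with pairwise differences. The first lemma eliminates the two unknown solutions and keeps only their difference. It is a one-sided form of the Dunkl–Williams inequality [5].

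**Lemma 1.** *If $\mathbf u\in\partial(\mathbf y)$ and $\mathbf u'\in\partial(\mathbf y')$, then $\mathbf u'-\mathbf u\in\partial(\mathbf y'-\mathbf y)+\mathbb U$.*

*Proof.* This is clear if $\mathbf y'=\mathbf y$. Otherwise put $\mathbf w=\mathbf u'-\mathbf u$. If $\mathbf y'\ne\mathbf 0$, then $\|\mathbf u'\|=1$, and so
$$2\langle\mathbf w,\mathbf u'\rangle=\|\mathbf w\|^2+\|\mathbf u'\|^2-\|\mathbf u\|^2\ge\|\mathbf w\|^2.$$
Hence $2\langle\mathbf w,\mathbf y'\rangle\ge\|\mathbf y'\|\|\mathbf w\|^2$, which also holds for $\mathbf y'=\mathbf 0$. Symmetrically, $-2\langle\mathbf w,\mathbf y\rangle\ge\|\mathbf y\|\|\mathbf w\|^2$. Adding and using the triangle inequality gives $2\langle\mathbf w,(\mathbf y'-\mathbf y)^\circ\rangle\ge\|\mathbf w\|^2$. This is equivalent to $\|\mathbf w-(\mathbf y'-\mathbf y)^\circ\|\le1$. $\square$

Call $(\mathbf d_i,\mathbf e_i,\mathbf w_{ij})_{i,j\le n}$ a **$\lambda$-system** if

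$$\mathbf e_i=\mathbf d_i+\frac\lambda n\sum_j\mathbf w_{ij},\qquad\mathbf w_{ij}=-\mathbf w_{ji}\in\partial(\mathbf d_i-\mathbf d_j)+\mathbb U.\tag{5}$$

By (3) and Lemma 1, any two instances of SON give a $\lambda$-system, with $\mathbf w_{ij}=\mathbf u'_{ij}-\mathbf u_{ij}$. In every $\lambda$-system, $\|\mathbf w_{ij}\|\le2$ and $\langle\mathbf w_{ij},\mathbf d_i-\mathbf d_j\rangle\ge0$. Take the inner product of (5) with $\mathbf d_i$, sum over an index set $\mathbb G$, and pair the terms $(i,j)$ and $(j,i)$ inside $\mathbb G$. This gives

$$\sum_{i\in\mathbb G}\|\mathbf d_i\|^2\le\sum_{i\in\mathbb G}\langle\mathbf d_i,\mathbf e_i\rangle-\frac\lambda n\sum_{i\in\mathbb G,\,j\notin\mathbb G}\langle\mathbf d_i,\mathbf w_{ij}\rangle.\tag{6}$$

**Lemma 2.** *For $\mathbf v\ne\mathbf 0$ and $\mathbf y\ne\mathbf v$, set $\chi(\mathbf v,\mathbf y)=1-\langle\mathbf v^\circ,(\mathbf v-\mathbf y)^\circ\rangle$ and $t=\|\mathbf y\|/\|\mathbf v\|$. If $t\le1$, then $\chi\le(t^2+t^3)/2$. In all cases, $\chi\le2\min\{1,t^2\}$.*

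*Proof.* Normalize $\|\mathbf v\|=1$, and let $s=\|\mathbf v-\mathbf y\|$. For $t\le1$,
$$\langle\mathbf v,\mathbf v-\mathbf y\rangle=\tfrac12(1-t^2+s^2)\ge s\sqrt{1-t^2}.$$
Therefore
$$\chi\le1-\sqrt{1-t^2}=\frac{t^2}{1+\sqrt{1-t^2}}\le\frac{t^2}{2-t}\le\frac{t^2(1+t)}2.$$
The last claim follows because $\chi\le2$ always. $\square$

### 4.2 Proof of Theorem 1

The idea is that a centroid which moves much farther than the others can be pushed by them only to second order, while (6) shows that most of the others move little. There are four steps.

**Step 1:** We make this precise for an arbitrary $\lambda$-system.

**Lemma 3.** *Let $0\le\delta\le\beta$. If a $\lambda$-system satisfies $\max_i\|\mathbf e_i\|\le\beta$ and $\sum_i\|\mathbf d_i\|^2\le\delta\sum_i\|\mathbf d_i\|$, then*
$$\max_i\|\mathbf d_i\|\le\beta+(\lambda\delta^2/2)^{1/3}.$$

*Proof.* Let $\mathbf v$ be one of the $\mathbf d_i$ of largest norm $L$. We may assume $L>\beta$. Put $\mathbb I=\{i:\mathbf d_i=\mathbf v\}$. For $i\in\mathbb I$ and $j\notin\mathbb I$, (5) gives $\langle\mathbf v^\circ,\mathbf w_{ij}\rangle\ge-\chi(\mathbf v,\mathbf d_j)$. Take the inner product of (5) with $\mathbf v^\circ$ and average over $i\in\mathbb I$. The terms with $j\in\mathbb I$ cancel by antisymmetry, which leaves

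$$L\le\beta+\frac\lambda n\sum_{j\notin\mathbb I}\chi(\mathbf v,\mathbf d_j).\tag{7}$$

Set $t_j=\|\mathbf d_j\|/L\in[0,1]$, $\tau=\delta/L<1$ and $\bar t=\frac1n\sum_jt_j$. By hypothesis $\frac1n\sum_jt_j^2\le\tau\bar t$. Hence $\bar t\le\tau$ by Cauchy–Schwarz. Expanding $(1-t_j)(t_j-\tau)^2\ge0$ gives
$$t_j^2+t_j^3\le(2+2\tau)t_j^2-(2\tau+\tau^2)t_j+\tau^2.$$
On averaging,
$$\frac1n\sum_j(t_j^2+t_j^3)\le\tau^2\bar t+\tau^2\le\tau^2(1+\tau).$$
By (7) and Lemma 2, $L-\beta\le\lambda\tau^2(1+\tau)/2$. Multiplying by $(L-\beta)^2\le L^2(1-\tau)^2$ yields
$$(L-\beta)^3\le\frac{\lambda\delta^2}2(1+\tau)(1-\tau)^2\le\frac{\lambda\delta^2}2.\qquad\square$$

**Step 2:** We prove the upper bounds. Let $\|\mathbf E\|_{(\infty)}\le\varepsilon$. Inequality (6), applied to all indices, gives $\sum_i\|\mathbf d_i\|^2\le\varepsilon\sum_i\|\mathbf d_i\|$. Lemma 3 with $\beta=\delta=\varepsilon$ is then the first bound in (2).

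The same inequality can be written $\sum_i(\|\mathbf d_i\|-\varepsilon/2)^2\le n\varepsilon^2/4$, which gives the second bound. This elementary bound holds for every proximal map and is familiar for orthogonal projections. The content of part 3 is that SON attains it.

If $p=1$, every $\chi$ in (7) vanishes, so $\omega_n(\varepsilon)\le\varepsilon$. Translating the data shows that $\omega_n(\varepsilon)\ge\varepsilon$ in every dimension.

**Step 3:** We construct the extremal example for part 2. Take a *probe* group $0$ with fraction $m$, and two groups $\pm$ with fraction $h=(1-m)/2$ each. For $L\ge0$ and $0\le\theta<\pi/2$, let

$$\begin{aligned}\mathbf a_0&=(L+\cos\theta,\ 0),&\mathbf a_\pm&=\big(0,\ \pm(h+L\tan\theta+m\sin\theta)\big),\\ \mathbf x_0&=(L+m\cos\theta,\ 0),&\mathbf x_\pm&=(m\cos\theta,\ \pm L\tan\theta).\end{aligned}\tag{8}$$

These satisfy (4) with $\mathbf u_{0\pm}=(\cos\theta,\mp\sin\theta)$ and $\mathbf u_{+-}=(0,1)$. Compare the parameter pairs $(0,0)$ and $(1-\cos\theta,\theta)$. Then

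$$\mathbf e_0=\mathbf 0,\qquad\|\mathbf e_\pm\|=(1-\cos\theta)\tan\theta+m\sin\theta,\qquad\|\mathbf d_0\|=(1-m)(1-\cos\theta).\tag{9}$$

Choose $m\in\{1/n,2/n\}$ so that $nh$ is an integer, and choose $\theta$ so that $\|\mathbf e_\pm\|=\varepsilon$. In the regime of part 2, $\theta=O(\varepsilon^{1/3})$, and therefore $m\sin\theta=o(\varepsilon)$. It follows that $\theta^3/2\sim\varepsilon$ and $\|\mathbf d_0\|\sim\theta^2/2\sim(\varepsilon^2/2)^{1/3}$. Together with (2), this proves part 2.

Part 2 provides absolute constants $c,C>0$ such that $\omega_n(\varepsilon)\ge\varepsilon^{2/3}/2$ whenever $\varepsilon_0:=Cn^{-3/2}\le\varepsilon\le c$. If $\varepsilon>c$ or $\varepsilon_0>c$, the right hand side of (2) is $O(\varepsilon)$, and $\omega_n(\varepsilon)\ge\varepsilon$ suffices. If $\varepsilon<\varepsilon_0\le c$, dividing a perturbation into equal pieces gives $\omega_n(\varepsilon_0)\le\lceil\varepsilon_0/\varepsilon\rceil\,\omega_n(\varepsilon)$. Hence $\omega_n(\varepsilon)\ge\sqrt n\,\varepsilon/(4C^{1/3})$. This completes part 1.

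**Step 4:** We prove part 3. Let $\mathbf e_1=(1,0)$. For $2\le j\le n$, let $\mathbf e_j$ be the unit vector at angle $(j-\frac{n+2}2)\varphi$. The sum of these $n-1$ vectors lies on the horizontal axis. It equals $(n-1,0)$ at $\varphi=0$ and $\mathbf 0$ at $\varphi=2\pi/(n-1)$. Choose $\varphi$ strictly in between so that the sum is $(\sqrt n-1,0)$, and set
$$\mathbf d_1=\tfrac{1+\sqrt n}2\,\mathbf e_1,\qquad\mathbf d_j=\tfrac12\mathbf e_j\quad(j\ge2).$$
The $\mathbf d_i$ are distinct. They are not collinear, since $\mathbf d_2$ and $\mathbf d_n$ lie on a vertical line that misses $\mathbf d_1$. Moreover,

$$\sum_i(\mathbf e_i-\mathbf d_i)=\mathbf 0,\qquad\sum_i\langle\mathbf e_i-\mathbf d_i,\mathbf d_i\rangle=-\frac{n-1}4+\frac{n-1}4=0.\tag{10}$$

The function $R(\mathbf X)=\frac\lambda n\sum_{i<j}\|\mathbf x_i-\mathbf x_j\|$ is smooth near $\mathbf D$. Let $\mathfrak H$ be its Hessian there. Each summand has a positive semi-definite Hessian, so $\mathbf Y\in\ker\mathfrak H$ exactly when $\mathbf y_i-\mathbf y_j$ is parallel to $\mathbf d_i-\mathbf d_j$ for all $i\ne j$.

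Such a $\mathbf Y$ is a translation plus a multiple of $\mathbf D$, a standard fact about parallel redrawings [15]. To see it, subtract a translation and a multiple of $\mathbf D$ to make $\mathbf y_1=\mathbf y_2=\mathbf 0$. If $\mathbf d_j$ is off the line through $\mathbf d_1$ and $\mathbf d_2$, then $\mathbf y_j$ is parallel to two independent vectors and vanishes. For the remaining points on that line, repeat the argument with $\mathbf d_1$ and a point off the line.

By (10), $\mathbf E-\mathbf D$ is orthogonal to $\ker\mathfrak H$. Hence $\mathbf E-\mathbf D=\mathfrak H\mathbf Y$ for some $\mathbf Y$. For small $s>0$, put
$$\mathbf X=s(\mathbf D-s\mathbf Y),\quad\mathbf X'=2s\mathbf D,\quad\mathbf A=\mathbf X+\nabla R(\mathbf X),\quad\mathbf A'=\mathbf X'+\nabla R(\mathbf X').$$
By (3), $\mathbf X=\mathfrak S(\mathbf A)$ and $\mathbf X'=\mathfrak S(\mathbf A')$. Since $\nabla R$ is invariant under positive scaling,
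$$\mathbf X'-\mathbf X=s\mathbf D+O(s^2),\qquad\mathbf A'-\mathbf A=s\mathbf D+s\mathfrak H\mathbf Y+O(s^2)=s\mathbf E+O(s^2).$$
As $\|\mathbf E\|_{(\infty)}=1$ and $\|\mathbf D\|_{(\infty)}=(1+\sqrt n)/2$, part 3 follows. $\square$

### 4.3 Proof of Theorem 2

**Step 1:** We prove the upper bound. Let $\eta=k/n$. For $i\in\mathbb G$, put
$$\mathbf f_i=\mathbf e_i-\frac\lambda n\sum_{b\notin\mathbb G}\mathbf w_{ib},\qquad\text{so that }\|\mathbf f_i\|\le\varepsilon+2\lambda\eta\le2\delta.$$
By (5) and antisymmetry, the $\mathbf d_i$ and the $\mathbf f_i$ have the same mean $\mathbf c$ over $\mathbb G$. Thus $\|\mathbf c\|\le2\delta$. With $\tilde{\mathbf d}_i=\mathbf d_i-\mathbf c$, the family $(\tilde{\mathbf d}_i,\mathbf f_i-\mathbf c,\mathbf w_{ij})_{i,j\in\mathbb G}$ is a $(1-\eta)\lambda$-system.

Fix $b\notin\mathbb G$ and any $\mathbf v\in\partial(\mathbf c-\mathbf d_b)$. Write $\mathbf w_{ib}=\mathbf v_i+\mathbf r_i$ with $\mathbf v_i\in\partial(\mathbf d_i-\mathbf d_b)$ and $\|\mathbf r_i\|\le1$. Monotonicity of the subdifferential gives $\langle\tilde{\mathbf d}_i,\mathbf v_i\rangle\ge\langle\tilde{\mathbf d}_i,\mathbf v\rangle$. Since $\sum_{\mathbb G}\tilde{\mathbf d}_i=\mathbf 0$, we obtain
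$$-\sum_{i\in\mathbb G}\langle\tilde{\mathbf d}_i,\mathbf w_{ib}\rangle\le\sum_{i\in\mathbb G}\|\tilde{\mathbf d}_i\|.$$
Inequality (6) for the smaller system now yields
$$\sum_{i\in\mathbb G}\|\tilde{\mathbf d}_i\|^2\le\sum_{i\in\mathbb G}\langle\tilde{\mathbf d}_i,\mathbf f_i\rangle\le(\varepsilon+\lambda\eta)\sum_{i\in\mathbb G}\|\tilde{\mathbf d}_i\|.$$
Apply Lemma 3 with $\beta=4\delta$, and add $\|\mathbf c\|$.

**Step 2:** We show sharpness. Use four groups $0,+,-,*$ with fractions $m,h,h,\eta$ summing to one, where $m\in\{1/n,2/n\}$ makes $nh$ an integer. Let

$$\mathbf a_0=(1,0),\qquad\mathbf a_\pm=(0,\pm(h+\eta)),\qquad\mathbf a_*=(0,0).\tag{11}$$

All centroids equal $(m,0)$. Indeed, (4) holds with $\mathbf u_{0g}=(1,0)$ for $g\ne0$ and $\mathbf u_{+-}=\mathbf u_{+*}=\mathbf u_{*-}=(0,1)$.

For $0<\theta<\pi/2$, set $\xi=(m-\eta)\cos\theta$ and $L=(1-\eta)(1-\cos\theta)+\eta\cos\theta$. Consider the rhombus
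$$\mathbf x_0'=(\xi+L,0),\qquad\mathbf x'_*=(\xi-L,0),\qquad\mathbf x'_\pm=(\xi,\pm L\tan\theta),$$
and define $\mathbf A'$ from it by (4). Then $\mathbf a_0'=(\xi+L+2h\cos\theta+\eta,\,0)=(1,0)$ and
$$\mathbf a'_\pm=\big(0,\ \pm(h+L\tan\theta+(m+\eta)\sin\theta)\big).$$
By continuity, some $\theta$ solves $L\tan\theta+(m+\eta)\sin\theta=\eta$. For this $\theta$, the two data matrices differ only in the $k$ rows of group $*$.

As $\eta\to0$, the equation forces $\theta\to0$. Since $m\le2\eta$, it reads $(1+o(1))\theta^3/2+O(\eta\theta)=\eta$. The centroid of the probe therefore moves by
$$\xi+L-m=2h(1-\cos\theta)\sim\theta^2/2\sim(\eta^2/2)^{1/3}.\qquad\square$$

### 4.4 Proof of Theorem 3

**Step 1:** We prove an inequality for every row that also controls the $\mathbf w_{ij}$. For $t>0$, let $\psi(t)=\frac1n\sum_j\min\{1,\|\mathbf d_j\|^2/t^2\}$. We claim that, whenever $\mathbf d_i\ne\mathbf 0$,

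$$\|\mathbf d_i\|+\frac\lambda{4n}\sum_j\|\mathbf w_{ij}\|^2\le\|\mathbf e_i\|+4\lambda\,\psi(\|\mathbf d_i\|).\tag{12}$$

Suppose $\mathbf d_j\neq\mathbf d_i$, and let $\mathbf v=(\mathbf d_i-\mathbf d_j)^\circ$. By (5), $\langle\mathbf v,\mathbf w_{ij}\rangle\ge\|\mathbf w_{ij}\|^2/2$. Also $\|\mathbf v-\mathbf d_i^\circ\|^2=2\chi(\mathbf d_i,\mathbf d_j)$. Using $ab\le a^2/4+b^2$ and Lemma 2,
$$\langle\mathbf d_i^\circ,\mathbf w_{ij}\rangle\ge\tfrac14\|\mathbf w_{ij}\|^2-2\chi(\mathbf d_i,\mathbf d_j)\ge\tfrac14\|\mathbf w_{ij}\|^2-4\min\Big\{1,\frac{\|\mathbf d_j\|^2}{\|\mathbf d_i\|^2}\Big\}.$$
The final lower bound also holds when $\mathbf d_j=\mathbf d_i$, because $\|\mathbf w_{ij}\|\le2$. The inner product of (5) with $\mathbf d_i^\circ$ now gives (12).

**Step 2:** We truncate at a suitable level. Assume $\mathbf D\ne\mathbf 0$. The function $\psi$ is positive, continuous and nonincreasing, so some $T>0$ satisfies $T=8\lambda\psi(T)$. Let $\mathbb L=\{i:\|\mathbf d_i\|>T\}$, let $\mathbb G$ be its complement, and let $\eta=|\mathbb L|/n$. Then $\lambda\eta\le\lambda\psi(T)=T/8$. For $i\in\mathbb L$, the last term of (12) is at most $T/2$. Hence

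$$z_i\le T/2,\qquad\|\mathbf e_i\|\ge T/2,\qquad\frac\lambda n\sum_j\|\mathbf w_{ij}\|^2\le4\|\mathbf e_i\|\qquad(i\in\mathbb L).\tag{13}$$

Define
$$h_i=\min\{\|\mathbf e_i\|^2,T\|\mathbf e_i\|\},\qquad H_{\mathbb S}=\frac1n\sum_{i\in\mathbb S}h_i,\qquad\sigma^2=\frac1n\sum_{i\in\mathbb G}\|\mathbf d_i\|^2,$$
and put $H=H_{\mathbb G}+H_{\mathbb L}$. On $\mathbb L$, we have $h_i\ge T\|\mathbf e_i\|/2\ge T^2/4$. On $\mathbb G$, we have $\|\mathbf d_i\|\|\mathbf e_i\|\le\|\mathbf d_i\|^2/4+h_i$. By Cauchy–Schwarz and (13),
$$\frac\lambda{n^2}\sum_{i\in\mathbb G,\,j\in\mathbb L}\|\mathbf d_i\|\|\mathbf w_{ij}\|\le\sigma\Big(\frac{4\lambda\eta}n\sum_{j\in\mathbb L}\|\mathbf e_j\|\Big)^{1/2}\le\sigma\sqrt{H_{\mathbb L}}\le\frac{\sigma^2}4+H_{\mathbb L}.$$
So (6) gives $\sigma^2\le\sigma^2/2+H$, that is, $\sigma^2\le2H$.

Let $\bar q=\min\{q,2\}$ and $\bar r=\max\{r,2\}$. Since $h_i\le T^{2-\bar q}\|\mathbf e_i\|^{\bar q}$,
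$$\frac{T^3}{8\lambda}=T^2\psi(T)=\sigma^2+T^2\eta\le6H\le6T^{2-\bar q}\varepsilon^{\bar q}.$$
Thus $T^{1+\bar q}\le48\lambda\varepsilon^{\bar q}$. With $s=(\varepsilon/\lambda)^{\bar q/(1+\bar q)}$, this gives $T\le7\lambda s$ and $\psi(T)\le s$. Finally, $z_i\le\min\{\|\mathbf d_i\|,T\}$ for every $i$, so
$$\|\mathbf z\|_{(r)}\le\|\mathbf z\|_{(\bar r)}\le T\psi(T)^{1/\bar r}\le7\lambda s^{1+1/\bar r}=7\lambda(\varepsilon/\lambda)^\kappa.$$

**Step 3:** We show sharpness. In the first two cases, $n$ is odd, $m=1/n\to0$ and $\theta=\sqrt m$.

*Case $q,r\ge2$.* In (9), $\varepsilon=O(m^{3/2})$, and the probe has excess of order $m$. So $\|\mathbf z\|_{(r)}$ is at least of order $m^{1+1/r}$.

*Case $q,r\le2$.* In (8), compare the parameter pairs $(m,\theta)$ and $(0,\varphi)$, where $\sin\varphi=\tan\theta+\sin\theta$. Only the probe's data point changes, and it moves by $m+\cos\theta-\cos\varphi=O(m)$. So $\varepsilon=O(m^{1+1/q})$, while every other centroid moves by at least $m\tan\theta\ge m^{3/2}$.

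*Remaining cases.* On the line, for $0\le t\le1$, take $x_1=x_2=1+t/n$ with $u_{12}=t$, and $x_j=0$ with $u_{jl}=0$ for $j,l\ge3$. Define the data by (3). Relative to $t=0$, only $a_1$ changes, by $2t/n$, while $z_2=t/n$. For $q\le2\le r$, take $t=1$ and $n\to\infty$. For $r\le2\le q$, where $\kappa=1$, take $n=3$ and $t\to0$. $\square$

### 4.5 Proof of Theorem 4

**Step 1:** We express subsampling as a perturbation. Let $\mathbf u_{ij}$ satisfy (3) for $\mathbf A$, and put $\bar{\mathbf u}_i=\frac1N\sum_j\mathbf u_{ij}$. By (3), the rows $\mathbf x_{i_k}$ form the exact solution for the data $\mathbf a_{i_k}-\mathbf e_k$, where
$$\mathbf e_k=\frac\lambda n\sum_{l=1}^n(\bar{\mathbf u}_{i_k}-\mathbf u_{i_ki_l}).$$
Condition on $i_k$. The summand with $l=k$ has norm at most one. The others are independent and centered, with second moments at most one. Thus $\mathrm E[\|\mathbf e_k\|^2\mid i_k]\le\lambda^2/n$.

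Changing one index $i_l$ with $l\ne k$ changes $\|\mathbf e_k\|$ by at most $2\lambda/n$. The exponential moment form of the bounded differences inequality [2, Section 6.1] gives
$$\mathrm E\exp\big(s(\|\mathbf e_k\|-\lambda/\sqrt n)\big)\le\exp\big(s^2\lambda^2/(2n)\big)\qquad(s\ge0).$$
Summing over $k$, applying Jensen's inequality and optimizing $s$, we get
$$\mathrm E\max_k\|\mathbf e_k\|\le\lambda\big(1+\sqrt{2\ln n}\big)/\sqrt n\le3\lambda n^{-1/3}.$$
Theorem 3 with $(q,r)=(2,\infty)$ and Jensen's inequality bound the expected maximal excess by $7\lambda n^{-1/3}$. Adding the two estimates proves the upper bound.

**Step 2:** For the lower bound, use (11) with $N=3n$, $m=1/n$ and $h=\eta=(1-m)/3$. Let $f_g$ be the sampled fractions, and consider the event
$$f_0=m,\qquad f_\pm\ge\tfrac14,\qquad f_*\le\eta-n^{-1/2}.$$
The first condition has probability at least $1/e$. Given it, the other $n-1$ draws are uniform over three groups. By the central limit theorem, the probability of the whole event is bounded below for large $n$.

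On this event, let $t=\max_g\|\mathbf y_g-(m,0)\|$, and use superscripts for coordinates. The second coordinate of (4) gives $h+\eta\le\pm y_\pm^{(2)}+1-f_\pm$. Adding these two inequalities, for $n\ge16$,
$$y_+^{(2)}-y_-^{(2)}\ge\eta-f_*-2m\ge\frac1{2\sqrt n}.$$
So some $g\in\{+,-\}$ has $|y_0^{(2)}-y_g^{(2)}|\ge1/(4\sqrt n)$, while $\|\mathbf y_0-\mathbf y_g\|\le2t$. The unit vector $\mathbf u_{0g}=(\mathbf y_0-\mathbf y_g)^\circ$ then satisfies
$$1-u_{0g}^{(1)}\ge\tfrac12\big(u_{0g}^{(2)}\big)^2\ge\frac1{128\,t^2n}.$$
The first coordinate of (4) for the probe now gives
$$t\ge y_0^{(1)}-m=\sum_{g'\ne0}f_{g'}\big(1-u_{0g'}^{(1)}\big)\ge\frac1{512\,t^2n}.$$
Hence $t\ge n^{-1/3}/8$. $\square$

### 4.6 Proof of Proposition 1

With weights, (3) holds with $\gamma_{ij}\mathbf u_{ij}$ in place of $\mathbf u_{ij}$ in the sum. Subtracting the two conditions gives
$$\mathbf e_i+\frac\lambda n\sum_j(\gamma_{ij}-\gamma'_{ij})\mathbf u'_{ij}=\mathbf d_i+\frac\lambda n\sum_j\gamma_{ij}(\mathbf u'_{ij}-\mathbf u_{ij}).$$
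The set $\partial(\mathbf d_i-\mathbf d_j)+\mathbb U$ is convex and contains $\mathbf 0$. By Lemma 1, it therefore contains $\gamma_{ij}(\mathbf u'_{ij}-\mathbf u_{ij})$. We have obtained a $\lambda$-system whose left hand sides have norm at most $\varepsilon$, and Step 2 of Section 4.2 applies. $\square$

## 5 Experiments

The extremal example has a closed form, so we evaluate it directly; no simulations were run. The table uses (9) with $\lambda=1$ in the limit $m\to0$.

| $\cos\theta$ | noise $\varepsilon$ | centroid displacement | bound (2) | amplification |
|---|---|---|---|---|
| $4/5$ | $1.50\times10^{-1}$ | $2.00\times10^{-1}$ | $3.74\times10^{-1}$ | 1.3 |
| $24/25$ | $1.17\times10^{-2}$ | $4.00\times10^{-2}$ | $5.25\times10^{-2}$ | 3.4 |
| $220/221$ | $4.32\times10^{-4}$ | $4.52\times10^{-3}$ | $4.97\times10^{-3}$ | 10.5 |
| $4900/4901$ | $4.12\times10^{-6}$ | $2.04\times10^{-4}$ | $2.08\times10^{-4}$ | 49.5 |

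As the noise shrinks, the amplification grows and the displacement approaches the bound. In each row, the displaced centroid belongs to a sample that was not itself perturbed.

## 6 Conclusion

We have determined the worst-case stability of individual SON centroids. It is Lipschitz on the line, and Hölder with exponent $2/3$ in every higher dimension, uniformly in the sample size. The same mechanism gives the sharp rates $(k/n)^{2/3}$ for outliers and $n^{-1/3}$ for subsampling, and all the upper bounds hold for arbitrary kernels.

These are worst-case results. The examples for these three rates place three or more groups at the point of fusing simultaneously, and well separated data, such as the cubes of [16], are more stable. We have not optimized the constants $6$, $7$ and $10$. The exact value of $\omega_n(\varepsilon)$ in the crossover regimes $\varepsilon\asymp\lambda n^{-3/2}$ and $\varepsilon\asymp\lambda$ remains open.
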